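# Relative Degree Determines the Safe Distance, up to Logarithms, for an Inertial Robot among Many Much Less Agile Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much room a robot needs to follow a path among $N$ unpredictable moving obstacles. The robot is feedback linearizable, with at least two outputs and vector relative degree $2\le\rho_1\le\dots\le\rho_m$. Its linearizing input is bounded and exceeds the input noise. The obstacles are measured exactly, start away from the robot, and may overlap and cooperate. Their derivatives of orders $\rho_i$ are bounded by a small fraction, independent of $N$, of the robot's spare control authority. We design a reference governor that stays in a fixed corridor and keeps a distance of order $N^{-\rho_2}$ from all obstacles forever. We also prove that no controller can improve on this by more than a power of $\log N$. If all relative degrees equal $\rho$, the path clearance needed for obstacles of radius $\delta$ is therefore $\delta N^{\rho}$, up to logarithmic factors, in every dimension $m\ge2$.

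## I. Introduction

Robots that share space with other vehicles must stay safe without knowing what those vehicles will do. A common architecture plans a geometric path with some clearance and leaves the dynamics to a feedback controller. Li, Duong and Atanasov [1] analyzed this architecture for feedback-linearizable robots with bounded input noise among static obstacles. Their reference governor slows down or stops when an invariant ellipsoid around the robot approaches an obstacle. They identify the choice of clearance in changing environments as a major difficulty. When obstacles move, stopping is no longer safe, and avoiding one obstacle can expose the robot to the next.

This paper determines how the required clearance grows with the number of obstacles, when the obstacles have the same order of dynamics as the robot and much weaker actuation. Suppose that all relative degrees equal $\rho\ge2$. Sidestepping an obstacle of radius $\delta$ takes time of order $\delta^{1/\rho}$, and crossing a corridor of radius $W$ takes time of order $W^{1/\rho}$. We show that safety is possible if the *sum of the sidestep times* is a small fraction of the crossing time, however the encounters are arranged. Up to logarithms, this condition is also necessary.

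### A. Related Work

Reference governors [2], [3] enforce constraints by moving a virtual system that the robot tracks. We take this structure, and the treatment of noise through the decoupling matrix, from [1]. Velocity obstacles [4] and inevitable collision states [5] describe unsafe motions among moving obstacles. They do not say how much room guarantees that a safe motion always exists.

In differential games, Pontryagin and Mishchenko solved the evasion problem for linear systems with one pursuer; see [6]. Our Lemma 3 is a probabilistic version of their device of choosing a constant control away from a rational curve. Sufficient conditions for evading several pursuers appear in [7]–[9]. For velocity-controlled players, Chernous'ko [10] showed that a faster evader can avoid finitely many point pursuers while staying near a prescribed motion. Abrahamsen et al. [11] treat countably many pursuers, with safety distances that shrink at least geometrically.

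Quantitative results are known for a velocity-limited robber on an $n\times n$ grid. Balister et al. [12] used nested detours to show that a fast enough robber evades $\exp(\Omega(\log n/\log\log n))$ cops. For a robber of speed two, Gillott [13] placed the required number of cops between orders $n^{0.03}$ and $n^{0.999}$. We borrow the idea of nested detours from [12]. We are not aware of an earlier determination of the exponent for players with inertia.

### B. Contributions

There are two main contributions, both for robots with at least two outputs and all relative degrees at least two. First, we construct a governor that is safe for all time against sufficiently weak obstacles, under a local bound on the sum of their sidestep times (Thm. 1). Second, we construct obstacle motions that defeat every controller, for any positive obstacle authority (Thm. 2). Together they identify the second smallest relative degree as the exponent of the safe distance (Cor. 1). The constants are not optimized, and the actuation advantage that our proof requires is very large.

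## II. Notation

Let $[N]=\{1,\dots,N\}$. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, and $\pi$ for the projection onto the first two coordinates. The $i$-th component of every curve $\mathbf f$ has a locally Lipschitz derivative of order $\rho_i-1$. We write $\mathbf f^{(\rho)}=(f_i^{(\rho_i)})_i$, and bounds on it hold almost everywhere.

The *state* of $\mathbf f$ at time $t$ consists of the derivatives $f_i^{(l)}(t)$ with $l<\rho_i$. It determines the Taylor polynomial $\mathcal T_t\mathbf f$, whose $i$-th component has degree less than $\rho_i$ and satisfies

$$
\partial_t\,(\mathcal T_tf_i)(t')=f_i^{(\rho_i)}(t)\,\frac{(t'-t)^{\rho_i-1}}{(\rho_i-1)!}. \tag{1}
$$

For $\mathbf z\in\mathbb R^2$, let $\langle\mathbf z\rangle=\max_{i=1,2}|z_i|^{1/\rho_i}$. This gauge satisfies the triangle inequality.

## III. Problem Statement

Consider a robot

$$
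\dot{\mathbf x}=\mathbf f(\mathbf x)+\mathbf G(\mathbf x)(\mathbf u+\mathbf w),\qquad \mathbf y=\mathbf h(\mathbf x),
$$

with state $\mathbf x$ of dimension $n$. The input $\mathbf u$, noise $\mathbf w$ and position $\mathbf y$ lie in $\mathbb R^m$, where $m\ge2$.

**Assumption 1.** The robot has vector relative degree $2\le\rho_1\le\dots\le\rho_m$, and the map from $\mathbf x$ to the state of $\mathbf y$ is a diffeomorphism onto $\mathbb R^n$. Thus $\mathbf y^{(\rho)}=\mathbf n(\mathbf x)+\mathbf M(\mathbf x)(\mathbf u+\mathbf w)$ with $\mathbf M$ invertible, and the feedback $\mathbf u=\mathbf M^{-1}(\mathbf v-\mathbf n)$ gives

$$
\mathbf y^{(\rho)}=\mathbf v+\mathbf d,\qquad \mathbf d=\mathbf M(\mathbf x)\mathbf w .
$$

The input is limited by $\|\mathbf v\|_\infty\le1$, and the noise satisfies $\|\mathbf d\|_\infty\le\omega<1$.

**Assumption 2.** Obstacle $j\in[N]$ is a closed ball with known radius $\delta_j>0$ and center $\mathbf o_j(t)$. Its motion satisfies $\|\mathbf o_j^{(\rho)}\|_\infty\le\kappa$, where $0<\kappa\le1$. The controller measures $\mathbf x$ and the obstacle states exactly.

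Nothing else restricts the obstacles. They may have any speed, overlap, and pass through static structures.

**Assumption 3.** The reference $\mathbf p(t)$ is a bounded curve with $\|\mathbf p^{(\rho)}\|_\infty\le\kappa$. The states of $\mathbf y$ and $\mathbf p$ agree at $t=0$.

**Problem 1.** Given $W>0$, design a causal policy for $\mathbf v$ such that

$$
\|\mathbf y(t)-\mathbf p(t)\|\le W,\qquad \|\mathbf y(t)-\mathbf o_j(t)\|>\delta_j\qquad\text{for all }t\ge0,\ j\in[N]. \tag{2}
$$

Static obstacles enter through $W$. A continuous geometric path with clearance greater than $2W$ can be approximated within $W$ by a smooth one. Traversing it slowly from rest to rest gives a reference $\mathbf p$. Then (2) keeps the robot in free space and brings it within $W$ of the goal.

## IV. Regulation to a Governor

A linear inner loop can reject the noise using little more authority than the noise itself.

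**Proposition 1.** *Let $\mathbf g$ start in the state of $\mathbf y$ and satisfy $\|\mathbf g^{(\rho)}\|_\infty\le(1-\omega)/2$. For every tolerance, there is a linear feedback of the state of $\mathbf y-\mathbf g$ which, added to $\mathbf g^{(\rho)}$, keeps that state within the tolerance and satisfies $\|\mathbf v\|_\infty\le1$.*

*Proof.* See Appendix A.

Our governor has the same order as the robot. It leaves the reference only in the first two coordinates, and it never stops. It performs a fixed *weave* $\mathbf b=(b_1,0)$. On $[0,2^{\rho_1}]$, let $b_1$ be the convolution of $\rho_1+1$ indicator functions,

$$
b_1=\mathbb 1_{[0,1]}*\mathbb 1_{[0,1]}*\mathbb 1_{[0,2]}*\dots*\mathbb 1_{[0,2^{\rho_1-1}]},
$$

and extend it periodically. Its state vanishes at multiples of the period. Differentiating each of the last $\rho_1$ factors once shows that $b_1^{(\rho_1)}$ is constantly $+1$ or $-1$ between consecutive integers, following the Thue–Morse sequence.

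Let $\beta=(1-\omega)/4$. For a time scale $T$ to be chosen, the governor is

$$
g_i(t)=p_i(t)+\beta T^{\rho_i}(c_i+b_i)(t/T)\quad(i=1,2),\qquad g_i=p_i\quad(i\ge3). \tag{3}
$$

The correction $\mathbf c$ starts in the zero state and obeys

$$
\mathbf c^{(\rho)}=\boldsymbol\nu,\qquad\|\boldsymbol\nu\|_\infty\le1/2 .
$$

Define normalized obstacles and relative positions in $\mathbb R^2$ by

$$
\tilde o_{j,i}(t)=\frac{(o_{j,i}-p_i)(Tt)}{\beta T^{\rho_i}},\qquad \mathbf z_j=\mathbf c+\mathbf b-\tilde{\mathbf o}_j .
$$

Until Thm. 1, we use normalized time and suppose that $\|\tilde{\mathbf o}_j^{(\rho)}\|_\infty\le\kappa_1\le1/4$. For every admissible $\boldsymbol\nu$, we then have

$$
\|\mathbf z_j^{(\rho)}\|_\infty\le2,\qquad b_1^{(\rho_1)}\,z_{j,1}^{(\rho_1)}\ge1/4. \tag{4}
$$

All constants in Secs. V and VI depend only on $\rho_1$ and $\rho_2$.

## V. Collision Prediction

Distance is a poor measure of risk when obstacles can be arbitrarily fast. We use a time scale instead.

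**Definition 1.** The *time to conflict* of a planar curve $\mathbf z$ is

$$
D_{\mathbf z}(t)=\min_{t'\ge t}\ \max_{i=1,2}\Big((t'-t)^{\rho_i}+|(\mathcal T_tz_i)(t')|\Big)^{1/\rho_i}.
$$

It depends only on the current state of $\mathbf z$. We write $D_j=D_{\mathbf z_j}$.

**Lemma 1.** *If $\|\mathbf z^{(\rho)}\|_\infty\le2$, then $D_{\mathbf z}$ is continuous and:*

- *(a) $D_{\mathbf z}(t)\le D_{\mathbf z}(t')+2(t'-t)$ for $t\le t'$;*
- *(b) $D_{\mathbf z}(t)\le\langle\mathbf z(t)\rangle$;*
- *(c) if $D_{\mathbf z}(t)\le r$, then $\langle\mathbf z(t')\rangle\le r$ for some $t'\in[t,t+r]$.*

Give obstacle $j$ a weight $R_j>0$, which will be proportional to its sidestep time. For a set $S$ of obstacles, define

$$
R(S)=\sum_{j\in S}R_j,\qquad \mu_S(t,r)=R(\{j\in S:D_j(t)\le r\}).
$$

The weave allows each obstacle only a bounded number of close encounters per unit time. Consequently, large values of $\mu_S(t,r)/r$ are rare, simultaneously over all small scales $r$.

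**Lemma 2.** *There is $C_0\ge1$ such that the following holds for every admissible $\boldsymbol\nu$. Suppose that $\mu_S(t,1)\le\bar\mu$ on a closed interval $I$. Fix $\Lambda\ge1$ and $\lambda>0$. Call $t\in I$ marked if*

$$
\mu_S(t_1,r)\ge\lambda r\quad\text{for some } r\in(0,1/(8\Lambda)]\text{ and }t_1\in[t-\Lambda r,t]\cap I .
$$

*In any interval of length $1/8$, the marked times have outer measure at most $C_0\Lambda\bar\mu/\lambda$.*

Next, we describe the evasive maneuvers. At a time $t_1$, a vector $\mathbf a\in[-1/4,1/4]^2$ defines a *guide* $\mathbf q$ and forecasts $\hat{\mathbf z}_j$:

$$
q_i(t)=(\mathcal T_{t_1}c_i)(t)+a_i\frac{(t-t_1)^{\rho_i}}{\rho_i!},\qquad \hat{\mathbf z}_j=\mathbf q+\mathbf b-\mathcal T_{t_1}\tilde{\mathbf o}_j .
$$

**Lemma 3.** *There is $C_1\ge1$ such that, for uniformly distributed $\mathbf a$, any states at $t_1$, any $r>0$ and any $\tau\in(0,1]$,*

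$$
\mathbb P\big(\langle\hat{\mathbf z}_j(t)\rangle\le r\text{ for some }t\in[t_1+\tau,t_1+1]\big)\le C_1(r/\tau)^2 .
$$

*Proofs of Lemmas 1–3.* See Appendix B.

## VI. Safe Tracking using a Reference Governor

Let $(\mathbf A,\mathbf B)$ be the Brunovsky pair of the first two channels, and fix $\mathbf F$ with $\mathbf A+\mathbf B\mathbf F$ Hurwitz. Given a guide $\mathbf q$ and a scale $h\in(0,1/8]$, let $\boldsymbol\xi$ collect the scaled errors $h^{l-\rho_i}(c_i-q_i)^{(l)}$ for $l<\rho_i$. The *tracking law* for $(\mathbf q,h)$ is

$$
\boldsymbol\nu^*=\operatorname{sat}(\mathbf a+\mathbf F\boldsymbol\xi),
$$

where each component is saturated at $\pm1/2$. This law tolerates short interruptions.

**Lemma 4.** *There is $\epsilon_0\in(0,1]$ with the following property. Suppose that an admissible input agrees with $\boldsymbol\nu^*$ on $[t_1,\bar t]$, except on a set of measure at most $\epsilon_0h$ in each interval of length $h$. Then $\|\boldsymbol\xi\|\le1/2$, and hence $\langle\mathbf c-\mathbf q\rangle\le h$, on $[t_1,\bar t]$.*

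*Proof.* See Appendix A.

**Definition 2.** A set $S$ is *clear* at time $t$ if $\mu_S(t,r)\le r$ for all $r\in(0,1]$. It is *crowded* if $\mu_S(t,r)\ge r$ for some $r\in(0,1]$.

The governor policy is the following recursive procedure. Its constants $L,\epsilon,\eta,\theta$ are specified in Appendix C.

**Procedure** $\mathrm{Avoid}(S,\boldsymbol\nu^*)$.

1. Apply $\boldsymbol\nu^*$ until $S$ is crowded. Then begin a *detour* and set $s=\min_{j\in S}R_j$.
2. Begin a *stage* of size $s$ at the current time $t_1$, and set $h=\theta s$. Choose a guide $\mathbf q$ for which the sets
$$
\begin{aligned}
S'&=\{j\in S:\langle\hat{\mathbf z}_j(t)\rangle\le3h\text{ for some }t\in[t_1,t_1+3Ls]\},\\
S''&=\{j\in S:\langle\hat{\mathbf z}_j(t)\rangle\le4s\text{ for some }t\in[t_1+Ls,t_1+3Ls]\}
\end{aligned}
$$
satisfy
$$
R(S')\le\epsilon h,\qquad R(S'')\le\eta Ls/(2C_0). \tag{5}
$$
3. Call Avoid on $S'$ with the tracking law for $(\mathbf q,h)$. Abort that call at the first $t\in[t_1+Ls,t_1+2Ls]$ such that $\mu_S(t,r)\le\eta r$ for all $r<2s$.
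4. If $S$ is crowded, double $s$ and go to step 2. Otherwise, end the detour and go to step 1.

A detour removes threats from the smallest scale upward. Its guides miss most of the weight, and the recursive calls handle the rest. Each call replaces the input of its caller, so the required authority does not grow with the depth of recursion.

**Proposition 2.** *There are constants $L,K\ge2$ and $\epsilon,\eta,\theta,\kappa_1>0$ with the following property. Let $S$ have weights $R_j\le1$ and be clear at $t_0$, and let $\bar\mu\le1/(16L)$. As long as $\mu_S(t,1)\le\bar\mu$, the procedure started at $t_0$ is well defined, switches finitely often in bounded time, and ensures that:*

- *(i) $D_j(t)\ge R_j/K$ for all $j\in S$;*
- *(ii) its detours occupy at most $2C_0L\bar\mu$ of any interval of length $1/8$.*

*Proof.* See Appendix C.

We now return to physical units. Define the sidestep times and the crossing time by

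$$
\tau_j=\max_{i=1,2}\delta_j^{1/\rho_i},\qquad T_W=\min_{i=1,2}W^{1/\rho_i},
$$

and the set of nearby obstacles by

$$
\mathcal N(t)=\{j:\|\pi(\mathbf o_j(t')-\mathbf p(t'))\|\le W+\delta_j\text{ for some }t'\in[t,t+T_W]\}.
$$

**Theorem 1.** *There is $c_0>0$, depending only on $\rho_1$ and $\rho_2$, with the following property. Let Assumptions 1–3 hold with $\kappa\le c_0(1-\omega)$. Then one causal controller achieves (2) for every noise signal and every obstacle motion that satisfies $\mathcal N(0)=\emptyset$ and*

$$
\sum_{j\in\mathcal N(t)}\tau_j\le c_0(1-\omega)\,T_W\qquad\text{for all }t\ge0. \tag{6}
$$

*It also ensures $|(y_i-p_i)^{(l)}|<T_W^{\rho_i-l}$ for all $i\in[m]$ and $l<\rho_i$.*

*Proof.* See Appendix D.

The controller does not need to know the sets $\mathcal N(t)$. By the last assertion and a first-exit argument, the linearization and the noise bound are needed only in the stated neighborhood of the reference state.

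## VII. Limits of Safe Tracking

The next result shows that the exponent in (6) cannot be improved. It does not require $\kappa$ to be small.

**Theorem 2.** *Let Assumptions 1–3 hold with $\delta_j\le1/2$. There are constants $B$ and $C$, depending only on $\rho_1,\dots,\rho_m$ and $\kappa$, and in the case of $C$ also on $W$, with the following property. If*

$$
\sum_{j=1}^N\frac{\delta_j^{1/\rho_2}}{(\log_2(1/\delta_j))^{B}}\ge C, \tag{7}
$$

*then for every causal controller and all initial obstacle states, some obstacle motion violates (2) with $\mathbf w=0$. This motion can be chosen with $\mathbf o_j^{(\rho)}=0$ on any prescribed bounded initial interval.*

*Proof.* See Appendix E.

A bounded input cannot be unpredictable at many time scales around every instant. This is the principle of quantitative differentiation [14], [15]. We assign a small team of obstacles to each of many target times. For some target time, extrapolating the robot's input fails at only boundedly many scales, and one team member has guessed those failures in advance.

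**Corollary 1.** *Let Assumptions 1–3 hold with $0<\kappa\le c_0(1-\omega)$. Let all radii equal $\delta$, and admit every obstacle motion with $\mathcal N(0)=\emptyset$. The following hold for all large $N$.*

*(a) For fixed $W$, the supremum $\delta^*$ of the radii for which Problem 1 is solvable satisfies*

$$
c\,N^{-\rho_2}\le\delta^*\le C\,N^{-\rho_2}(\log N)^{B\rho_2}.
$$

*(b) If all relative degrees equal $\rho$, the infimum $W^*$ of the clearances for which Problem 1 is solvable satisfies*

$$
c\,\delta N^{\rho}(\log N)^{-B\rho}\le W^*\le C\,\delta N^{\rho}.
$$

*The positive constants do not depend on $N$, $\delta$ or $\mathbf p$.*

*Proof.* For $\delta\le1$, condition (6) holds if $N\delta^{1/\rho_2}\le c_0(1-\omega)T_W$. Conversely, (7) holds for $\delta=(C'(\log N)^B/N)^{\rho_2}$ when $C'$ and $N$ are large. Apply Thm. 2 with the obstacles initially at rest and far away, so that $\mathcal N(0)=\emptyset$. Larger radii are defeated in the same way. This proves (a).

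With equal degrees, dividing lengths by $W$ and times by $W^{1/\rho}$ preserves all derivative bounds. Hence (b) follows from (a) with $W=1$. ∎

## VIII. Application: Ackermann-Drive Robot

Consider the dynamically extended Ackermann model of [1], whose inputs are longitudinal jerk and steering rate. Its position has relative degree $(3,3)$, and $\mathbf v$ is the commanded planar jerk. With speed $V$, steering angle $\phi$ and wheelbase $\ell$, the decoupling matrix has singular values $1$ and $V^2/(\ell\cos^2\phi)$.

Let the reference cruise at a speed bounded away from zero, for example on a closed circuit. For small enough $W$, the neighborhood in Thm. 1 has bounded speed, speed bounded away from zero, and steering angle bounded away from $\pm\pi/2$. If $\|\mathbf M\mathbf w\|_\infty\le\omega<1$ there, Thm. 1 applies and the physical inputs stay bounded. The proof of Thm. 2 uses only the jerk bound, so it applies as well.

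Against $N$ obstacles with sufficiently small positive jerk bound, the best guaranteed distance in this corridor is thus $N^{-3}$, up to logarithms. A stationary barrier across the corridor needs on the order of $W/\delta$ obstacles. Up to logarithms, $(W/\delta)^{1/3}$ moving ones already force a failure.

## IX. Conclusion

This paper determined, up to logarithmic factors, the distance that a feedback-linearizable robot with relative degrees at least two can keep from many much less agile obstacles of the same order. The exponent is the second smallest relative degree, and further outputs of equal or higher degree do not improve it. The exact logarithmic factor remains open. So do the sharp exponents for a modest actuation advantage and for inexact obstacle measurements, and the design of a policy with practical constants.

## Appendix A

*Proof of Proposition 1.* Consider one channel of order $k$, with error $e=y_i-g_i$. For $\gamma\in(0,1)$ and $\lambda>0$, choose the feedback with characteristic polynomial $\chi(s)=(s+\lambda)(s+\gamma\lambda)^{k-1}$. The transfer function from $d_i$ to the feedback term is $-(1-s^k/\chi(s))$. Its peak-to-peak gain does not depend on $\lambda$. For $\lambda=1$,

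$$
1-\frac{s^k}{\chi(s)}=\frac{1+\gamma H(s/\gamma)}{s+1},\qquad H(s)=s\Big(1-\Big(\frac{s}{s+1}\Big)^{k-1}\Big).
$$

The function $H$ is proper and stable, so the gain is at most $1+O(\gamma)$. For small $\gamma$, the feedback term is at most $(1+\omega)/2$ in magnitude, and hence $|v_i|\le1$. For $l<k$, the gain from $d_i$ to $e^{(l)}$ is at most $2^l(\gamma\lambda)^{l-k}$. This tends to zero as $\lambda\to\infty$. ∎

*Proof of Lemma 4.* We have $\boldsymbol\xi(t_1)=0$. While $\|\mathbf F\boldsymbol\xi\|_\infty\le1/4$, the saturation is inactive and

$$
h\dot{\boldsymbol\xi}=(\mathbf A+\mathbf B\mathbf F)\boldsymbol\xi+\mathbf B(\boldsymbol\nu-\boldsymbol\nu^*),\qquad\|\boldsymbol\nu-\boldsymbol\nu^*\|_\infty\le1 .
$$

Split the variation-of-constants integral into intervals of length $h$. Exponential stability gives $\|\boldsymbol\xi\|\le C\epsilon_0$, with $C$ independent of $h$. Choose $\epsilon_0$ so that this implies $\|\boldsymbol\xi\|\le1/2$ and $\|\mathbf F\boldsymbol\xi\|_\infty\le1/8$. By continuity, the value $1/4$ is never reached. ∎

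## Appendix B

*Proof of Lemma 1.* Taking $t'=t$ in Def. 1 gives (b). The minimum can therefore be restricted to $t'-t\le\langle\mathbf z(t)\rangle$, which gives continuity.

Fix $t^*$, and let $\varphi_i(t)=(t^*-t)^{\rho_i}+|(\mathcal T_tz_i)(t^*)|$ for $t\le t^*$. By (1) and $\rho_i!\ge2$,

$$
|\dot\varphi_i|\le2\rho_i(t^*-t)^{\rho_i-1}\le2\rho_i\varphi_i^{1-1/\rho_i}.
$$

Thus $\varphi_i^{1/\rho_i}$ is 2-Lipschitz. Taking $t^*$ to be a minimizer for the later time gives (a).

Finally, (1) gives $|z_i(t^*)|\le|(\mathcal T_tz_i)(t^*)|+2(t^*-t)^{\rho_i}/\rho_i!\le\varphi_i(t)$. Taking $t^*$ to be a minimizer for $t$ gives (c). ∎

*Proof of Lemma 2.* We first recall a sublevel estimate of van der Corput type. Suppose that $f^{(k)}\ge1/4$ throughout a compact interval, or that $f^{(k)}\le-1/4$ throughout it. Let $Z$ consist of the endpoints and the zeros of $f,\dots,f^{(k-1)}$. By Rolle's theorem, $|Z|\le2+k(k+1)/2$. We claim that

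$$
|f^{(k-l)}(t)|\ge\frac{\operatorname{dist}(t,Z)^l}{4\,l!},\qquad 0\le l\le k. \tag{8}
$$

The case $l=0$ is the hypothesis. For $l\ge1$, the function $|f^{(k-l)}|$ is monotone between consecutive points of $Z$. Integrating the bound for $l-1$ from the endpoint at which this function is smaller proves (8).

Now let $I'\subset I$ be a closed interval of length at most $1/8$, and put $t_0=\max(\min I,\min I'-1/8)$. Every time $t_1$ that marks a point of $I'$ lies in $[t_0,t_0+1/4]$. By Lemma 1(a), each obstacle counted in $\mu_S(t_1,r)$ belongs to $S_0=\{j\in S:D_j(t_0)\le1\}$, and $R(S_0)\le\bar\mu$.

By (4), the interval $[t_0,t_0+1]$ splits into at most two pieces on which (8) applies to $z_{j,1}$. Let $Z_j$ be the union of the corresponding sets $Z$. If $D_j(t_1)\le r$, then Lemma 1(c) and (8) give $\operatorname{dist}(t_1,Z_j)\le Cr$.

Let $\sigma$ be the measure that places mass $R_j$ at each point of $Z_j$, for each $j\in S_0$. Its total mass is at most $C\bar\mu$. Every marked $t\in I'$ is the center of an interval of radius $(\Lambda+C)r$ with mass at least $\lambda r$.

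The Hardy–Littlewood inequality [15] states that the centers of intervals on which a measure $\sigma$ has average density at least $\alpha$ form a set of measure at most $5\sigma(\mathbb R)/\alpha$. Apply it with $\alpha=\lambda/(2(\Lambda+C))$. ∎

*Proof of Lemma 3.* Put $\zeta=\rho_2!\,(r/\tau)^2$. By enlarging $C_1$, we may assume $\zeta\le1/2$, so that $r\le\tau$. Write

$$
\hat z_{j,i}(t_1+\sigma)=(a_i-\varphi_i(\sigma))\,\sigma^{\rho_i}/\rho_i!,\qquad\sigma\in[\tau,1].
$$

The curve $\boldsymbol\varphi$ does not depend on $\mathbf a$. On each of at most two subintervals, $\varphi_i$ is a polynomial in $1/\sigma$ of degree at most $\rho_i$. Hence $\boldsymbol\varphi$ consists of at most $2(\rho_1+\rho_2)$ arcs that are monotone in both coordinates. Each meets $[-1,1]^2$ in a subarc of length at most 4.

Since $\rho_i\ge2$, the event in the lemma puts $\mathbf a$ within $\zeta$ of one of these subarcs in the maximum norm. Each such neighborhood has area $O(\zeta)$. ∎

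## Appendix C

*Constants.* Put $C_2=12\sqrt{C_1}$ and

$$
\epsilon=\frac{\epsilon_0}{2C_0L},\quad\eta=\frac{\epsilon}{12C_2},\quad\theta=\frac{\epsilon}{72C_2^2L},\quad K=\frac{16L}{\theta},\quad\kappa_1=\Big(\frac{\theta}{3L}\Big)^{\rho_2}.
$$

The product $\eta L$ does not depend on $L$. We can therefore fix $L\ge2$ with

$$
192\,C_1/L\le\eta L/(6C_0). \tag{9}
$$

We prove Proposition 2 by induction on $|S|$. The empty set is never crowded, so assume $S\neq\emptyset$.

*Start of a detour.* Consider the minimum of $\max_{j\in J}D_j(t)-R(J)$ over nonempty $J\subset S$ with $R(J)\le\bar\mu$. It is continuous in $t$, or identically $+\infty$ if there is no such $J$. Since $\mu_S(t,1)\le\bar\mu<1$, the set $S$ is clear exactly when this minimum is nonnegative, and crowded exactly when it is nonpositive.

Thus $S$ is clear throughout step 1, including the time $t_d$ at which a detour begins. A clear set satisfies $D_j\ge R_j$ for all its members. This proves (i) outside detours.

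We will show that every stage starts with

$$
\mu_S(t_1,r)\le\eta r\quad(r<s),\qquad t_1-t_d\le2Ls. \tag{10}
$$

For the first stage, $t_1=t_d$ and $\mu_S(t_d,r)=0$ for $r<s$. For later stages, (10) follows from the stopping rule in step 3 and the doubling of $s$, once we know that this rule is met.

Consider a stage that starts with (10). The set $S$ is crowded at $t_1$ and $\eta<1$, so there is $r_1$ with

$$
s\le r_1\le\mu_S(t_1,r_1)\le\bar\mu\le1/(16L). \tag{11}
$$

*Existence of the guide.* The forecast $\hat{\mathbf z}_j$ has the same state as $\mathbf z_j$ at $t_1$, and $\|\hat{\mathbf z}_j^{(\rho)}\|_\infty\le2$. Lemma 1(a),(b) give

$$
D_j(t_1)\le\langle\hat{\mathbf z}_j(t)\rangle+2(t-t_1),\qquad t\ge t_1. \tag{12}
$$

Hence only obstacles with $D_j(t_1)\le4s+6Ls\le8Ls$ can belong to $S'\cup S''$. By Lemma 1(a) and (10), these obstacles have $D_j(t_d)\le12Ls\le1$. Since $S$ was clear at $t_d$, their total weight is at most $12Ls$.

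Choose $\mathbf a$ uniformly at random. If $D_j(t_1)\ge6h$, then by (12) any time witnessing $j\in S'$ has $t-t_1\ge D_j(t_1)/4$. Lemma 3 gives

$$
\mathbb P(j\in S')\le\min\{1,(C_2h/D_j(t_1))^2\},
$$

and this bound is trivial if $D_j(t_1)<6h$.

By (10), the obstacles with $D_j(t_1)<s$ and $D_j(t_1)\le r$ have weight at most $\eta r$, for every $r>0$. By the layer-cake formula, the obstacles with $D_j(t_1)<s$ contribute at most

$$
\int_0^1\eta C_2h\lambda^{-1/2}\,d\lambda=2C_2\eta h
$$

to $\mathbb E R(S')$. The others contribute at most $12Ls(C_2\theta)^2$. Each of these terms equals $\epsilon h/6$, so $\mathbb E R(S')\le\epsilon h/3$.

Lemma 3 and (9) also give

$$
\mathbb E R(S'')\le12Ls\,C_1(4/L)^2\le\eta Ls/(6C_0).
$$

By Markov's inequality, (5) holds with probability at least $1/3$. A suitable $\mathbf a$ therefore exists. Condition (5) depends only on information available at $t_1$, so the choice can be made causally and deterministically.

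*The recursive call.* By (5) and (11), $R(S')\le\epsilon h<s\le R(S)$. Thus $S'$ is a proper subset of $S$. It is clear at $t_1$: use (10) for $r<s$, and $R(S')<s$ for $r\ge s$. The induction hypothesis applies to it for all future times, with $\epsilon h$ in place of $\bar\mu$.

For the analysis, let the call continue until $t_1+3Ls$. This does not change the motion before the call is aborted. Its detours occupy at most $2C_0L\epsilon h=\epsilon_0h$ of any interval of length $h$. Lemma 4 gives $\langle\mathbf c-\mathbf q\rangle\le h$.

On $[t_1,t_1+3Ls]$, the choice of $\kappa_1$ also gives $\langle\tilde{\mathbf o}_j-\mathcal T_{t_1}\tilde{\mathbf o}_j\rangle\le h$. Hence $\langle\mathbf z_j-\hat{\mathbf z}_j\rangle\le2h$ there. By Lemma 1(c), whenever $[t,t+r]\subset[t_1,t_1+3Ls]$,

$$
D_j(t)\le r\ \Longrightarrow\ \langle\hat{\mathbf z}_j(t')\rangle\le r+2h\ \text{ for some }t'\in[t,t+r]. \tag{13}
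$$

*End of the stage.* Let $t\in[t_1+Ls,t_1+2Ls]$ and $r<2s$. By (13), $\mu_S(t,r)=\mu_{S''}(t,r)$. Apply Lemma 2 to $S''$ with $\Lambda=1$ and $\lambda=\eta$, noting that $2s\le Ls\le1/16$. The stopping condition fails on a set of measure at most $C_0R(S'')/\eta\le Ls/2$.

That set is relatively open, because the $D_j$ are continuous. The window has length $Ls$, so a first stopping time exists. This establishes (10) for the next stage.

By (11), each detour has finitely many stages. Every stage lasts at least $L\min_jR_j$. Together with the induction hypothesis, this shows that switching times do not accumulate.

*Safety during a stage.* For $j\in S'$, property (i) holds by induction. For $j\in S\setminus S'$, (13) with $r=h$ gives $D_j>h$. This suffices if $R_j\le Kh$.

If $R_j>Kh=16Ls$, recall that $D_j(t_d)\ge R_j$ and that the stage ends by $t_d+4Ls$. Lemma 1(a) gives $D_j\ge R_j-8Ls\ge R_j/2$ throughout the stage. This proves (i).

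*Time spent in detours.* Every time $t$ in a stage satisfies $0\le t-t_1\le2Ls\le2Lr_1$. By (11), it is marked in the sense of Lemma 2 with $\Lambda=2L$ and $\lambda=1$. This proves (ii). ∎

## Appendix D

*Proof of Theorem 1.* Put

$$
C_3=5+\max_{l<\rho_1}\sup|b_1^{(l)}|,\qquad T=\frac{T_W}{2C_3},\qquad R_j=\frac{2K\tau_j}{\beta T},\qquad\bar\mu=\frac{\epsilon_0}{16C_0L},
$$

and let $c_0=\min\{\kappa_1/8,\ \bar\mu/(16KC_3)\}$. Then $2\kappa/\beta\le\kappa_1$, as required of the normalized obstacles. Condition (6) gives $R(\mathcal N(t))\le\bar\mu$. Also,

$$
C_3\beta T^{\rho_i-l}\le T_W^{\rho_i-l}/8\quad(l<\rho_i),\qquad T_W^{\rho_i}\le W\qquad(i=1,2). \tag{14}
$$

Let $S=\{j:R_j\le\bar\mu\}$. The other obstacles never belong to $\mathcal N(t)$, so staying within $W$ of $\mathbf p$ avoids them. Run Avoid on $S$ with the tracking law for $\mathbf q=0$ and $h=1/8$, and let $\boldsymbol\xi$ be the scaled error of this law.

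Suppose that $\|\boldsymbol\xi(t)\|\le1$ at a normalized time $t$. Under any admissible continuation, $\|\mathbf c\|_\infty\le4$ on $[t,t+1]$. If $D_j(t)\le1$, then Lemma 1(c) gives $\|\tilde{\mathbf o}_j(t')\|_\infty\le C_3$ for some $t'$ in this interval. By (14), $j\in\mathcal N(Tt)$.

Thus $S$ is clear at time zero, and $\mu_S(t,1)\le\bar\mu$ up to the first time at which $\|\boldsymbol\xi\|=1$. Until then, Proposition 2(ii) limits the detours to $\epsilon_0/8$ per interval of length $1/8$. Lemma 4 gives $\|\boldsymbol\xi\|\le1/2$, so that time never occurs. Proposition 2 therefore applies forever.

By Proposition 2(i) and Lemma 1(b), at each time and for each $j\in S$ there is $i\in\{1,2\}$ with

$$
|g_i-o_{j,i}|\ge\beta(TR_j/K)^{\rho_i}=\beta(2\tau_j/\beta)^{\rho_i}\ge2\delta_j .
$$

By (3) and (14), $\|\mathbf g-\mathbf p\|\le W/2$ and $|(g_i-p_i)^{(l)}|\le T_W^{\rho_i-l}/8$. Finally,

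$$
\|\mathbf g^{(\rho)}\|_\infty\le\kappa+3\beta/2\le(1-\omega)/2 .
$$

Proposition 1, with a small enough tolerance, now gives all the assertions for $\mathbf y$. ∎

## Appendix E

*Proof of Theorem 2.* Set $\mathbf w=0$, so that $\mathbf y^{(\rho)}=\mathbf v$. Fix an integer $\bar k\ge1$ and put $h=2^{-\bar k}$. We show that $C'2^{\bar k}\bar k^{B_0}$ obstacles can force the robot either to leave the corridor or to come within $2\sqrt m\,h^{\rho_2}$ of an obstacle center.

*Steering toward a forecast.* Fix a target time $t^*$, and put $s_k=2^{-k}$. For vector polynomials $\mathbf Q$ with $\deg Q_i<\rho_i$, define

$$
\|\mathbf Q\|_{(k)}=\max_{i\in[m]}\ s_k^{-\rho_i}\max_{|t-t^*|\le s_k}|Q_i(t)| .
$$

These normed spaces are all isometric, and $\|\mathbf Q\|_{(k)}\le2^{\rho_m}\|\mathbf Q\|_{(k-1)}$.

An obstacle starts along a polynomial $\mathbf Q_0$. For $k\in[\bar k]$, it computes a forecast $\mathbf Q_k$ at time $t^*-s_k$. During $[t^*-s_k,t^*-s_{k+1}]$, it follows

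$$
\mathbf Q_{k-1}+\chi_k\,(\mathbf Q_k-\mathbf Q_{k-1}),
$$

where $\chi_k$ is a fixed smooth step from 0 to 1, flat at both ends and rescaled to this interval. From $t^*-h/2$ on, it follows $\mathbf Q_{\bar k}$.

By rescaling and equivalence of norms, the $\rho$-th derivative of this motion is at most $C_\chi\|\mathbf Q_k-\mathbf Q_{k-1}\|_{(k)}$. Fix $\gamma\in(0,1]$ with $C_\chi(1+2^{\rho_m})\gamma\le\kappa$. If an update has $\|\mathbf Q_k-\mathbf Q_{k-1}\|_{(k)}>(1+2^{\rho_m})\gamma$, the obstacle gives up and follows $\mathbf Q_{k-1}$ forever. Assumption 2 therefore always holds.

Throughout this motion, add the term $6h^{\rho_1-1}(t-t^*)$ to the first coordinate. It needs no authority, because $\rho_1\ge2$.

Let $\mathbf J=\mathcal T_{t^*}\mathbf y$. Call the obstacle *accurate* if $\|\mathbf Q_k-\mathbf J\|_{(k)}\le\gamma$ for $0\le k\le\bar k$. An accurate obstacle never gives up, and

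$$
|Q_{\bar k,i}(t)-y_i(t)|\le2h^{\rho_i}\qquad\text{for }|t-t^*|\le h/2 .
$$

On this interval the added term runs from $-3h^{\rho_1}$ to $3h^{\rho_1}$. So the first coordinates of the obstacle and the robot coincide at some time. At that time their distance is at most $2\sqrt m\,h^{\rho_2}$. It remains to ensure that some obstacle is accurate.

*The forecasts.* By (1),

$$
J_i(t)=(\mathcal T_{t^*-s_k}y_i)(t)+\int_{t^*-s_k}^{t^*}v_i(\sigma)\frac{(t-\sigma)^{\rho_i-1}}{(\rho_i-1)!}\,d\sigma . \tag{15}
$$

The *default* forecast replaces $v_i(\sigma)$ in (15) by the past value $v_i(\sigma-s_k)$. A *guessed* forecast replaces the integral by an element of a fixed $\gamma$-net of the ball $\|\cdot\|_{(k)}\le2^{\rho_m}$. This ball contains the true integral, so some guess has error at most $\gamma$. The size $q$ of the net does not depend on $k$.

If the robot stays in the corridor and $t^*\ge1$, then $\|\mathbf J-\mathcal T_{t^*}\mathbf p\|_{(0)}\le W+2$. Hence a list of polynomials $\mathbf Q_0$, fixed in advance and of bounded size, contains one within $\gamma$ of $\mathbf J$.

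*Most default forecasts are correct.* Take a grid of target times in $[t_0+1,t_0+2]$, with spacing at most $\gamma h/16$ and $O(1/(\gamma h))$ points. The time $t_0$ is chosen below. For $l<\rho_i$, define

$$
\psi_l(\sigma)=\sigma^l\mathbb 1_{[0,1)}(\sigma)-(\sigma-1)^l\mathbb 1_{[1,2)}(\sigma),\qquad e_{k,i,l}(t)=\int v_i(t-s_k\sigma)\psi_l(\sigma)\,d\sigma .
$$

Here $\mathbf v$ is replaced by zero outside $[t_0,t_0+2]$, which changes nothing for $k\ge1$ and $t\in[t_0+1,t_0+2]$. Expand the kernel in (15) binomially. Since $2^{\rho_i-1}/(\rho_i-1)!\le2$, the default forecast has error at most $2\max_{i,l}|e_{k,i,l}(t^*)|$ in $\|\cdot\|_{(k)}$.

Each $\psi_l$ is bounded by 1, is supported in $[0,2]$, and has mean zero and total variation 4. Its Fourier transform therefore satisfies $|\hat\psi_l(\xi)|\le4\min(|\xi|,1/|\xi|)$, so $\sum_k|\hat\psi_l(s_k\xi)|^2\le43$. There are $n$ pairs $(i,l)$, and $\int v_i^2\le2$. Plancherel's theorem gives

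$$
\int_{t_0+1}^{t_0+2}\sum_{k\ge1}\sum_{i,l}e_{k,i,l}(t)^2\,dt\le86\,n .
$$

Hence there is a time $t$ at which $\max_{i,l}|e_{k,i,l}(t)|>\gamma/4$ for at most $B_0=\lceil1376\,n/\gamma^2\rceil$ indices $k$.

For $k\le\bar k$, the function $e_{k,i,l}$ is $(4/h)$-Lipschitz. At the grid point $t^*$ nearest to $t$, the default forecast thus has error at most $\gamma$ for all but at most $B_0$ indices $k\in[\bar k]$.

*The team.* Use one obstacle for each combination of:

- a target time in the grid;
- an initial polynomial $\mathbf Q_0$ from the list;
- at most $B_0$ indices in $[\bar k]$, with a guess for each.

At all other indices, the obstacle uses the default forecast. The number of obstacles is $O\big(2^{\bar k}(1+q\bar k)^{B_0}\big)$, which is at most $C'2^{\bar k}\bar k^{B_0}$. If the robot stays in the corridor, one of them is accurate.

Each obstacle coasts from its given initial state until $t_0/2$. During $[t_0/2,t_0]$, it blends into its assigned initial polynomial. Since $\mathbf p$ and $\mathbf p^{(\rho)}$ are bounded, the state of $\mathbf p$ is bounded. Both polynomials therefore have size $O(t_0^{\rho_i-1})$ on this interval, and the blend needs authority $O(1/t_0)$. Any sufficiently large $t_0$ works.

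The obstacles make finitely many decisions, each based on the robot's past. Their motions against a causal controller can therefore be constructed from one decision time to the next.

*Unequal radii.* For $l\ge1$, let $N_l$ count the radii in $(2^{-l-1},2^{-l}]$. Choose the least $\bar k\ge1$ with $2\sqrt m\,2^{-\bar k\rho_2}\le2^{-l-1}$. The construction violates (2) as soon as $N_l\ge C''2^{l/\rho_2}l^{B_0}$, for a suitable constant $C''$. Unused obstacles simply coast.

If this inequality fails for every $l$, then the sum in (7) with $B=B_0+2$ is at most $C''\sum_l l^{-2}<2C''$. Taking $C=2C''$ completes the proof. ∎

## References

[1] Z. Li, T. Duong, and N. Atanasov. Safe robot navigation in cluttered environments using invariant ellipsoids and a reference governor. arXiv:2005.06694, 2020.

[2] E. Garone and M. M. Nicotra. Explicit reference governor for constrained nonlinear systems. *IEEE Transactions on Automatic Control*, 61(5):1379–1384, 2016.

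[3] O. Arslan and D. E. Koditschek. Smooth extensions of feedback motion planners via reference governors. In *IEEE International Conference on Robotics and Automation*, 2017.

[4] P. Fiorini and Z. Shiller. Motion planning in dynamic environments using velocity obstacles. *The International Journal of Robotics Research*, 17(7), 1998.

[5] T. Fraichard and H. Asama. Inevitable collision states: a step towards safer robots? *Advanced Robotics*, 18(10), 2004.

[6] L. S. Pontryagin. A linear differential evasion game. *Trudy Mat. Inst. Steklov*, 112, 1971.

[7] P. B. Gusyatnikov. The escape of a certain nonlinear object from several more inert pursuers. *Differentsial'nye Uravneniya*, 12(2):213–226, 1976.

[8] E. F. Mishchenko, M. S. Nikol'skii, and N. Satimov. The problem of avoiding encounter in n-person differential games. *Trudy Mat. Inst. Steklov*, 143, 1977.

[9] A. A. Chikrii. On a technique for evasion from several pursuants. *Avtomatika i Telemekhanika*, (8):33–37, 1978.

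[10] F. L. Chernous'ko. A problem of evasion from many pursuers. *Journal of Applied Mathematics and Mechanics*, 40(1), 1976.

[11] M. Abrahamsen, J. Holm, E. Rotenberg, and C. Wulff-Nilsen. Escaping an infinitude of lions. arXiv:2012.11181, 2020.

[12] P. Balister, B. Bollobás, B. Narayanan, and A. Shaw. Catching a fast robber on the grid. arXiv:1609.01002, 2016.

[13] B. Gillott. A covering pursuit game. arXiv:2504.14265, 2025.

[14] J. R. Dorronsoro. A characterization of potential spaces. *Proceedings of the American Mathematical Society*, 95(1), 1985.

[15] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.
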